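# A Persistent Maratos Effect in Sequential Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The global S-SDP algorithm of Correa and Ramírez combines semidefinite subproblems with Armijo backtracking on the Han penalty function. We show that, for large penalty parameters, it can reject the unit step at every iteration from an open set of starting points. This happens even for convex problems with exact Hessians and a regular solution. Convergence is then linear, with a factor that can be arbitrarily close to 1. The deciding quantity is the share $a$ of the curvature of the constraint that comes from the semidefinite cone. For problems without equality constraints, a simple zero eigenvalue and a backtracking factor below $(\sqrt5-1)/2$, we compute the limiting proportion of such starting points in small level sets of the penalty function as the penalty parameter grows. Countably many resonant values of $a$ are excluded. With step halving, the proportion is positive exactly when $0<a<2/5$ in some critical direction. In a family of examples it tends to 1 with the dimension.

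**Key-words:** Nonlinear semidefinite programming, sequential semidefinite programming, exact penalty function, Maratos effect, rate of convergence

**AMS Subject Classification:** Primary 90C22; Secondary 90C55.

## 1 Introduction

This paper concerns the nonlinear semidefinite program

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } \mathcal A(x)\preceq 0,$$

where $f:\mathbb R^n\to\mathbb R$ and the symmetric matrix-valued function $\mathcal A$ are of class $C^3$.

With unit steps, the S-SDP (Sequential Semidefinite Programming) method converges superlinearly near a regular solution [6, 7, 8, 12]. Correa and Ramírez [4] made it globally convergent by backtracking on the penalty function

$$\theta_\sigma(x)=f(x)+\sigma\lambda_1(\mathcal A(x))_+ .$$

We ask what remains of the local rate in their algorithm. Maratos [10] observed that such a line search may reject a unit step arbitrarily near a solution. This led to safeguards for nonlinear programs [1, 3, 11] and for semidefinite ones [16]. A single rejection, however, does not determine a rate. Can the unit step be rejected *forever*, from a substantial set of starting points, and what decides whether it is?

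The closest negative results that we know are two examples of linear convergence. Yuan's [15] concerns a trust region method. That of Diehl, Jarre and Vogelbusch [5] is nonconvex, and the loss comes from replacing the Hessian by positive semidefinite matrices. We know of no earlier proof that this line search can suppress all unit steps on an open set when the Hessians are exact, and of no estimate of the size of that set.

The mechanism found here relies on the curvature of the cone. The linearized constraint still has a curved boundary, so the search direction is a chord and not a tangent. From a boundary point it can enter the feasible set and leave it again at a fraction $a$ of the full step. Backtracking then keeps the iterates near the boundary, where the next unit step fails too.

Section 2 gives the assumptions, and Section 3 describes the level sets of $\theta_\sigma$. Section 4 reduces the algorithm to a scale-invariant model. Section 5 contains the main results for a simple zero eigenvalue and large $\sigma$. Theorem 6 constructs the open set of starting points, and Theorem 9 computes its limiting proportion. We use the Schur complement reduction of [2, 14]. Studying an algorithm through a renormalized dynamical system is an idea developed in [13].

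### 1.1 Notations

We write $S_m$ for the symmetric matrices of order $m$, with $\langle A,B\rangle=Tr(AB)$. The largest eigenvalue is $\lambda_1$, and $t_+=\max\{t,0\}$. The Lagrangian is $L(x,Z)=f(x)+\langle Z,\mathcal A(x)\rangle$. References to statements of [4] use the numbering of the research report.

## 2 Optimality Conditions and Curvature

### 2.1 Standing assumptions

Let $(x_*,Z_*)$ be a Karush-Kuhn-Tucker pair of $(P)$, with $x_*=0$ and $f(0)=0$. Suppose that $r=\dim Ker\,\mathcal A(0)\ge1$. In a suitable orthonormal basis,

$$\mathcal A(0)=\begin{pmatrix}0&0\\0&-B\end{pmatrix},\qquad Z_*=\begin{pmatrix}Y&0\\0&0\end{pmatrix},\qquad B\succ0,\quad Y\in S_r .$$

Subscripts $11,12,21,22$ refer to these blocks. Put $Jd=(D\mathcal A(0)d)_{11}$, $C=Ker\,J$ and $H=\nabla^2_{xx}L(0,Z_*)$. Throughout the paper we assume:

- **(H1)** Transversality: $J$ maps $\mathbb R^n$ onto $S_r$.
- **(H2)** Strict complementarity: $Y\succ0$.
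- **(H3)** $C\neq\{0\}$, and $v^THv>0$ for all nonzero $v\in C$.

Then $C$ is the cone of critical directions, and (H3) contains the second-order sufficient condition (14) of [4]. Let $\Pi$ be the orthogonal projection on $C$.

Dividing $f$, $\sigma$ and the matrices of the algorithm by a positive constant does not change the iterates. We therefore normalize $Tr(Y)=1$. The exactness threshold of [4] is then 1, and we take $\sigma>1$.

### 2.2 Two curvatures

For $X$ near $\mathcal A(0)$, let $\Gamma(X)=X_{11}-X_{12}X_{22}^{-1}X_{21}$. Then $X\preceq0$ if and only if $\Gamma(X)\preceq0$. The reduced constraint $c(x)=\Gamma(\mathcal A(x))$ satisfies

$$c(x)=Jx+q(x)+s(x)+O(\|x\|^3),\tag{1}$$

where

$$q(d)=\tfrac12\big(D^2\mathcal A(0)[d,d]\big)_{11},\qquad s(d)=(D\mathcal A(0)d)_{12}\,B^{-1}(D\mathcal A(0)d)_{21}\succeq0 .$$

The form $q$ is the curvature of the map $\mathcal A$. The form $s$ is the curvature of the cone, and it vanishes when $\mathcal A$ is diagonal.

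The function $\ell=f+\langle Y,c\rangle$ satisfies $\ell(x)=E(x)+O(\|x\|^3)$, with

$$E(d)=\tfrac12d^THd+\langle Y,s(d)\rangle .$$

Let $\mathcal E=\{v\in C:E(v)=1\}$, and let $\mu$ be the probability on $\mathcal E$ that is invariant under the linear isometries of $(C,E)$. By (H3),

$$0\le\langle Y,s(v)\rangle<1\qquad\forall v\in\mathcal E .\tag{2}$$

## 3 The Han Penalty Function

By (H1), $(\xi,c)=(\Pi x,c(x))$ are local coordinates. By (1), $\|x-\xi\|=O(\|c\|+\|x\|^2)$. When $\xi\ne0$ we set

$$v(x)=\xi/\sqrt{E(\xi)}\in\mathcal E,\qquad R(x)=c(x)/E(\xi)\in S_r .$$

Define $\varphi(W)=\sigma\lambda_1(W)_+-\langle Y,W\rangle$ on $S_r$. This function is sublinear. It is positive for $W\ne0$, because $Y\succ0$ and

$$\varphi(W)=(\sigma-1)\lambda_1(W)_++\langle Y,\lambda_1(W)_+I-W\rangle .$$

For a small fixed ball $\mathcal V$ around $0$, let $\Omega_\varepsilon=\{x\in\mathcal V:\theta_\sigma(x)\le\varepsilon^2\}$.

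**Lemma 1** *We have*

$$\lambda_1(\mathcal A(x))_+=(1+O(\|x\|))\,\lambda_1(c(x))_+,\qquad \theta_\sigma(x)=(1+O(\|x\|))\,\big(E(\xi)+\varphi(c)\big).\tag{3}$$

*If $x$ is uniformly distributed on $\Omega_\varepsilon$, the law of $(v(x),R(x))$ converges in total variation, as $\varepsilon\to0$, to a product $\mu\otimes\nu_\sigma$, where $\nu_\sigma$ has a density. For $r=1$ and $K\ge0$,*

$$\nu_\sigma(R>0)=\frac1\sigma,\qquad \nu_\sigma(-K<R<0)=\Big(1-\frac1\sigma\Big)\Big(1-(1+K)^{-(n-1)/2}\Big).\tag{4}$$

**Proof.** Block elimination gives $\mathcal A(x)=T^T\mathrm{diag}(c(x),\mathcal A_{22}(x))\,T$ with $T=I+O(\|x\|)$. By Ostrowski's theorem [9, Theorem 4.5.9], such a congruence multiplies each eigenvalue by a number between the extreme eigenvalues of $T^TT$. This proves the first formula in (3). Hence $\theta_\sigma=\ell+\varphi(c)+O(\|x\|\|c\|)$, and the second formula follows from the estimate of $x-\xi$.

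The rescaling $(\xi,c)\mapsto(\xi/\varepsilon,c/\varepsilon^2)$ does not change $(v,R)$. By (3), the rescaled uniform law on $\Omega_\varepsilon$ converges in total variation to the uniform law on $\{E(\xi)+\varphi(c)\le1\}$.

Write $\xi=\rho v$, $c=\rho^2R$ and $r'=r(r+1)/2$. The volume element is proportional to $\rho^{n+r'-1}d\rho\,d\mu(v)\,dR$, and the set is $\{\rho^2(1+\varphi(R))\le1\}$. So $\nu_\sigma$ has density proportional to $(1+\varphi(R))^{-(n+r')/2}$. For $r=1$ we have $\varphi(R)=(\sigma-1)R_++(-R)_+$, and integration gives (4). ■

## 4 Sequential Semidefinite Programming

Fix $\beta\in(0,1)$ and $w\in(0,1/2]$, and let $\mathcal G=\{1,\beta,\beta^2,\dots\}$. At $x=x_k$, with $M=M_k$, the algorithm of [4] performs the following steps.

**Step 1** Compute the solution $d$ and the multiplier $Z_{k+1}$ of

$$(T)\qquad\text{minimize }\nabla f(x)^Td+\tfrac12d^TMd\quad\text{subject to }\mathcal A(x)+D\mathcal A(x)d\preceq0 .$$

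**Step 2** Put $\Delta=\nabla f(x)^Td-\sigma\lambda_1(\mathcal A(x))_+$. Let $\alpha_k$ be the largest $\alpha\in\mathcal G$ such that

$$\theta_\sigma(x+\alpha d)\le\theta_\sigma(x)+w\alpha\Delta .\tag{5}$$

**Step 3** Set $x_{k+1}=x+\alpha_kd$.

We keep $\sigma$ constant. The update rule of [4] does the same near $x_*$ once $\sigma$ is large enough.

Fix a large constant $\Lambda$. A *run* is a sequence generated in this way with symmetric matrices satisfying

$$\Lambda^{-1}I\preceq M_k\preceq\Lambda I,\qquad\|\Pi(M_k-H)\Pi\|\le\Lambda(\|x_k\|+\|x_{k-1}\|),\tag{6}$$

where $x_{-1}=x_0$. The constant matrix $\Pi H\Pi+I-\Pi$ is one admissible choice. A run is *stalled* if $\alpha_k<1$ for every $k$.

Constants in $O(\cdot)$ may depend on the problem and on $\sigma,\beta,w,\Lambda$.

### 4.1 The tangent problem

**Lemma 2** *For small $x$ and $\Lambda^{-1}I\preceq M\preceq\Lambda I$, problem $(T)$ has a unique primal-dual solution $(d,Z)$. Uniformly in $M$ and $\alpha\in[0,1]$,*

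$$\|d\|+\|Z-Z_*\|=O(\|x\|),\qquad\|x+d\|=O(\|\Pi(M-H)x\|+\|x\|^2),\tag{7}$$

$$c(x+\alpha d)=(1-\alpha)c(x)+\alpha^2q(d)-\alpha(1-\alpha)s(d)+O(\|x\|^3),\tag{8}$$

$$\Delta=\nabla\ell(x)^Td+\langle Y,s(d)\rangle-\varphi(c(x))+O(\|x\|^3+\|x\|\|c(x)\|).\tag{9}$$

**Proof.** Put $X(d)=\mathcal A(x)+D\mathcal A(x)d$, and let $\Sigma\succeq0$ be the Hessian of $\langle Y,s(\cdot)\rangle$. Consider the equations

$$\nabla f(x)+Md+\nabla_d\langle Y',\Gamma(X(d))\rangle=0,\qquad\Gamma(X(d))=0 .$$

At $x=0$ they are solved by $(d,Y')=(0,Y)$. The Jacobian in $(d,Y')$ is $\begin{pmatrix}M+\Sigma&J^*\\J&0\end{pmatrix}$, which is nonsingular. The implicit function theorem and compactness in $M$ give a solution with $\|d\|+\|Y'-Y\|=O(\|x\|)$. In particular $Y'\succ0$.

The columns of $N=\begin{pmatrix}I\\-X_{22}^{-1}X_{21}\end{pmatrix}$ span $Ker\,X(d)$, and $Z=NY'N^T$ is a multiplier of $(T)$ at $d$. Strong convexity makes $d$ unique, and (H1) makes $Z$ unique.

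Expanding the two equations gives

$$(M+\Sigma)(x+d)+J^*(Y'-Y)=(M-H)x+O(\|x\|^2),\qquad J(x+d)=O(\|x\|^2).$$

Projection on $C$ completes the proof of (7).

The function $\psi(\alpha)=\Gamma(X(\alpha d))$ satisfies $\psi(0)=c(x)$, $\psi(1)=0$ and $\psi''=2s(d)+O(\|x\|^3)$. Thus

$$\psi(\alpha)=(1-\alpha)c(x)-\alpha(1-\alpha)s(d)+O(\|x\|^3),$$

$$Dc(x)d=\psi'(0)=-c(x)-s(d)+O(\|x\|^3).$$

Since $c(x+\alpha d)=\psi(\alpha)+\alpha^2q(d)+O(\|x\|^3)$, we get (8). Formula (9) follows from $f=\ell-\langle Y,c\rangle$ and (3). ■

Near $0$ we have $Tr(Z)<\sigma$, so $\Delta\le-d^TMd$ by [4, Proposition 12]. By (3) and (7), a run that starts in a small $\Omega_\varepsilon$ stays there. Estimate (7) also shows that, if $H\succ0$, the exact Hessians $M_k=\nabla^2_{xx}L(x_k,Z_k)$ satisfy (6) whenever $Z_0-Z_*=O(\|x_0\|)$.

### 4.2 A scale-invariant model

For $(v,R)\in\mathcal E\times S_r$ and $\alpha\in(0,1]$, define

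$$W_\alpha=(1-\alpha)R+\alpha^2q(v)-\alpha(1-\alpha)s(v),$$

$$\tau_\alpha=\alpha\big[2-\alpha-w(2-\langle Y,s(v)\rangle)\big],$$

$$\Psi(\alpha)=\varphi(W_\alpha)-(1-w\alpha)\varphi(R)-\tau_\alpha .$$

From (2) and $w\le1/2$ we obtain

$$\alpha(1-\alpha)\big(\langle Y,s(v)\rangle+\tfrac12\big)\le\tau_\alpha\le1 .\tag{10}$$

We call $\alpha\in\mathcal G$ a *model step* at $(v,R)$ if $\Psi(\alpha)\le0$ and $\Psi(\alpha')\ge0$ for all larger $\alpha'\in\mathcal G$. For $\alpha<1$, put $F_\alpha(R)=W_\alpha/(1-\alpha)^2$.

**Proposition 3** *Let $\Lambda^{-1}I\preceq M\preceq\Lambda I$.*

*(a) There is $K_0$ such that the unit step is accepted at every small $x$ with $\|c(x)\|\ge K_0E(\xi)$.*

*(b) Let $R(x)$ range over a bounded set, and suppose that $\eta=\|x\|+\|\Pi(M-H)\Pi\|$ is small. Then*

$$\theta_\sigma(x+\alpha d)-\theta_\sigma(x)-w\alpha\Delta=E(\xi)\,\big(\Psi(\alpha)+O(\eta)\big),$$

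*where $\Psi$ is evaluated at $(v(x),R(x))$. For $\alpha\le\beta$, the point $x^+=x+\alpha d$ satisfies*

$$x^+=(1-\alpha)x+O(\eta\|x\|),\quad v(x^+)=v(x)+O(\eta),\quad R(x^+)=F_\alpha(R(x))+O(\eta).$$

*(c) The model steps, and the accepted steps in (b), belong to a finite set. If $\eta\to0$ and $(v(x),R(x))\to(v,R)$ along a sequence, the accepted step is eventually a model step at $(v,R)$.*

**Proof.** (a) By (3), (8) and (9),

$$\theta_\sigma(x+d)-\theta_\sigma(x)-w\Delta=-(1-w)\varphi(c)+O(\|x\|^2).$$

Moreover $\|x\|^2=O(E(\xi)+\|c\|^2)=O\big((K_0^{-1}+\|c\|)\|c\|\big)$. So (5) holds with $\alpha=1$ when $K_0$ is large and $x$ is small.

(b) Here $x=\xi+O(\|x\|^2)$, and (7) gives $d=-\xi+O(\eta\|\xi\|)$. By (8), $c(x+\alpha d)=E(\xi)(W_\alpha+O(\eta))$. Using (3) and (9), we find that, after division by $E(\xi)$ and up to $O(\eta)$, the quantities $\theta_\sigma(x+\alpha d)$, $\theta_\sigma(x)$ and $\Delta$ equal

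$$(1-\alpha)^2+\varphi(W_\alpha),\qquad1+\varphi(R),\qquad-2+\langle Y,s(v)\rangle-\varphi(R).$$

All the assertions follow.

(c) Sublinearity, the equality $\varphi(-s(v))=\langle Y,s(v)\rangle$ and (10) give

$$\Psi(\alpha)\le\alpha^2\varphi(q(v))-\tfrac12\alpha(1-\alpha).$$

For a fixed small $\alpha\in\mathcal G$ this is negative, uniformly in $(v,R)$. Both kinds of steps are therefore bounded below. The last assertion follows from (b) and the continuity of $\Psi$. ■

In particular, a stalled run near $0$ has $\|R(x_k)\|\le K_0$, and

$$\frac{\|x_{k+1}\|}{\|x_k\|}=1-\alpha_k+O(\|x_k\|+\|x_{k-1}\|),\qquad0<\inf_j\alpha_j\le\alpha_k\le\beta .\tag{11}$$

It converges linearly and no faster.

**Remark 1** Suppose that $q(d)\ne0$ for all nonzero $d\in\mathbb R^n$, and that (6) holds without the projections, as it does for exact Hessians. Then every run near $0$ that is not stalled converges superlinearly. Indeed, after a unit step, (7) gives $\|x_{k+1}\|\ll\|x_k\|$, while (8) shows that $\|c(x_{k+1})\|$ is of order $\|x_k\|^2$. By Proposition 3(a), the next unit step is accepted too, and so on.

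We now measure the set of stalled runs.

- Let $p_-(\sigma)$ be the lower limit, as $\varepsilon\to0$, of the proportion of points of $\Omega_\varepsilon$ from which *every* run is stalled.
- Let $p_+(\sigma)$ be the upper limit of the proportion from which *some* run is stalled.

We use inner volume for $p_-$ and outer volume for $p_+$. Clearly $p_-\le p_+$.

A *model orbit* for $v$ is a sequence $R_{k+1}=F_{\alpha_k}(R_k)$ with $\|R_k\|\le K_0$, in which each $\alpha_k<1$ is a model step at $(v,R_k)$. Let $\mathcal K_\sigma(v)$ be the set of initial points of these orbits.

**Proposition 4** *We have $p_+(\sigma)\le\int_{\mathcal E}\nu_\sigma(\mathcal K_\sigma(v))\,d\mu(v)$. If $r\ge2$, then $p_+(\sigma)=0$.*

**Proof.** The model steps form a finite set, so a diagonal argument shows that $\mathcal K=\{(v,R):R\in\mathcal K_\sigma(v)\}$ is compact.

Let $x_0^i\to0$ be starting points of stalled runs. Pass to a subsequence along which $(v(x_0^i),R(x_0^i))$ converges and each step $\alpha_k^i$ is eventually independent of $i$. By Proposition 3, the limit belongs to $\mathcal K$. Thus, given a neighborhood of $\mathcal K$, all starting points of stalled runs in a small enough $\Omega_\varepsilon$ have $(v,R)$ in that neighborhood. Lemma 1 gives the inequality.

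Finally,

$$F_\alpha(R)-s(v)=\frac{R-s(v)}{1-\alpha}+\frac{\alpha^2}{(1-\alpha)^2}\,q(v).$$

The component of $R-s(v)$ orthogonal to $q(v)$ grows geometrically unless it is zero. So $\mathcal K_\sigma(v)$ lies in a line, which is a null set when $r\ge2$. ■

## 5 Stalled Runs at a Simple Eigenvalue

From now on $r=1$, so $Y=1$ and $q,s,R$ are real. For a direction $v\in\mathcal E$ with $q(v)>0$, set

$$g=q(v)+s(v),\qquad a=a(v)=\frac{s(v)}{q(v)+s(v)}\in[0,1),\qquad z=-\frac Rg .$$

The variable $z$ is the rescaled depth inside the feasible set. For $\alpha<1$, put

$$\zeta(\alpha)=\frac{\alpha-a}{1-\alpha},\qquad b(\alpha)=\alpha\,\zeta(\alpha).$$

Then $W_\alpha=g(1-\alpha)(b(\alpha)-z)$ and $W_1=q(v)$. In the variable $z$, the map $F_\alpha$ becomes

$$G_\alpha(z)=\frac{z-b(\alpha)}{1-\alpha}=z+\frac{\alpha}{1-\alpha}\big(z-\zeta(\alpha)\big).\tag{12}$$

Thus $\zeta(\alpha)$ is a repelling fixed point of $G_\alpha$, and it increases with $\alpha$. Consequently,

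$$\text{a model orbit with steps in }[\alpha',\beta]\text{ stays in }[\zeta(\alpha'),\zeta(\beta)].\tag{13}$$

**Lemma 5** *Let $q(v)>0$ and $0<\alpha<1$. If $z\ge b(\alpha)$ or $\alpha\le a$, then $\Psi(\alpha)<0$.*

**Proof.** If $W_\alpha\le0$, then

$$\varphi(W_\alpha)=-W_\alpha\le(1-\alpha)\varphi(R)+\alpha(1-\alpha)s(v).$$

If $W_\alpha>0$ and $\alpha\le a$, then $W_\alpha\le(1-\alpha)R$, so $\varphi(W_\alpha)\le(1-\alpha)\varphi(R)$. In both cases (10) gives $\Psi(\alpha)\le-\alpha(1-\alpha)/2$. ■

### 5.1 An open set of starting points

If the step $\gamma$ is rejected and $\beta\gamma$ is accepted in the model, the new depth is less than

$$U(\gamma):=G_{\beta\gamma}(b(\gamma))=\frac{b(\gamma)-b(\beta\gamma)}{1-\beta\gamma}.$$

For $a>0$, the function $U$ is positive and increasing on $[a,1)$. Indeed, $b$ is convex with $b(0)=b(a)=0$. The numerator is therefore positive at $a$, and its derivative is at least $(1-\beta)b'(\gamma)>0$.

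**Theorem 6** *Let $r=1$. Let $\bar v\in\mathcal E$ satisfy $q(\bar v)>0$, $s(\bar v)>0$ and $a=a(\bar v)\notin\mathcal G$. Suppose that $\gamma\in\mathcal G\cap(a,1)$ and $\bar z$ satisfy*

$$U(\gamma)<\bar z<\zeta(\gamma).\tag{14}$$

*Then there are $\underline z>0$ and $\sigma_0$ with the following property. For every $\sigma\ge\sigma_0$ there is $\delta>0$ such that all runs starting in the open set*

$$\{x:\ \Pi x\ne0,\ \ \|x\|<\delta,\ \ \|v(x)-\bar v\|<\delta,\ \ -g\bar z<R(x)<g\underline z\}\tag{15}$$

*are stalled. Their steps satisfy $\alpha_k>\beta a$ and $b(\alpha_k)\le\bar z$.*

**Proof.** Let $\alpha_-<a<\alpha_+$ be consecutive points of $\mathcal G$, so that $\alpha_+\le\gamma$. Choose

$$0<\underline z<\min\{\alpha_+-a,\ -\zeta(\alpha_-)\},\qquad I=[-\underline z,\bar z].$$

We claim that, for large $\sigma$, every model step $\alpha$ at $\bar v$ and $z\in I$ satisfies

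$$\alpha_-\le\alpha<1,\qquad b(\alpha)\le\bar z,\qquad G_\alpha(z)\in int\,I .\tag{16}$$

The inequality $\alpha\ge\alpha_-$ comes from Lemma 5.

*First suppose that $-\underline z\le z\le0$.* For every $\alpha'\in\mathcal G$ with $\alpha'>a$, both $R$ and $W_{\alpha'}$ are nonnegative, and

$$\Psi(\alpha')=(\sigma-1)\,g\,\alpha'\big[\alpha'-a-(1-w)|z|\big]-\tau_{\alpha'}\ge(\sigma-1)\,g\,a\,(\alpha_+-a-\underline z)-1 .\tag{17}$$

This is positive for large $\sigma$, so $\alpha=\alpha_-$ and $b(\alpha)<0$. Since $z>\zeta(\alpha_-)$, formula (12) gives $G_\alpha(z)>z$. Also,

$$G_\alpha(z)<G_{\alpha_-}(b(\alpha_+))=U(\alpha_+)\le U(\gamma)<\bar z .$$

*Now suppose that $0\le z\le\bar z$.* From $\Psi(\alpha)\le0$ we get $(\sigma-1)W_\alpha\le g\bar z+1$. For large $\sigma$ this excludes $\alpha=1$, because $W_1=q(\bar v)>0$. It also gives

$$b(\alpha)-z\le\frac{g\bar z+1}{g(1-\beta)(\sigma-1)} .$$

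Only finitely many points of $\mathcal G$ have $b>0$. So, for large $\sigma$, we obtain $b(\alpha)\le\bar z$ and $G_\alpha(z)>-\underline z$.

It remains to bound $G_\alpha(z)$ from above. If $\alpha\ge\gamma$, then $z<\zeta(\gamma)\le\zeta(\alpha)$, and hence $G_\alpha(z)<z$. If $\alpha<\gamma$, then $\alpha'=\alpha/\beta\le\gamma$ satisfies $\Psi(\alpha')\ge0$. Lemma 5 gives $\alpha'>a$ and $z<b(\alpha')$. Therefore $G_\alpha(z)<U(\alpha')\le U(\gamma)<\bar z$. This proves (16).

Fix such a $\sigma$. By Proposition 3 and the compactness of $I$, there is $\delta_1>0$ with the following property. Whenever $\eta+\|v(x)-\bar v\|<\delta_1$ and $-R(x)/g\in I$, the accepted step satisfies the first two conditions in (16), and $-R(x^+)/g\in I$. After decreasing $\delta_1$, we also have

$$\|x^+\|\le(1-\alpha_-/2)\|x\|,\qquad\|v(x^+)-v(x)\|=O(\eta).$$

Along a run, (6) gives $\eta=O(\|x_k\|+\|x_{k-1}\|)$. As long as the above conditions hold, these numbers have sum $O(\|x_0\|)$, and so $\|v(x_k)-v(x_0)\|=O(\|x_0\|)$. If $\delta$ is small compared with $\delta_1$, induction shows that the conditions hold for all $k$. Finally, $\alpha_-=\beta\alpha_+>\beta a$. ■

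The set (15) has $x_*$ in its closure. It contains all nearby boundary points of the feasible set whose direction is close to $\bar v$. The hypotheses are strict inequalities at a regular solution, so they persist under small $C^3$ perturbations of the data.

For $\beta<(\sqrt5-1)/2$, define

$$a_\beta=\frac{\beta(1-2\beta^2)}{1-\beta^2-\beta^3}.$$

Then $\beta^2<a_\beta<\beta$, the first inequality being equivalent to $(1-\beta-\beta^2)(1-\beta^2)>0$. In particular, $a_{1/2}=2/5$. A direct computation gives

$$\zeta(\beta)-U(\beta)=\frac{1-\beta^2-\beta^3}{(1-\beta^2)^2}\,(a_\beta-a).\tag{18}$$

**Corollary 7** *Let $0<a<1$ and $a\notin\mathcal G$. Condition (14) can be satisfied in each of the following cases.*

1. *$\beta<(\sqrt5-1)/2$ and $a<a_\beta$.*
2. *$a$ is given and $\beta$ is sufficiently close to 1.*
3. *$\beta$ is arbitrary and $a\le\beta/8$. In this case one can ensure that $\beta a<\alpha_k<4a/\beta$ for all $k$.*

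**Proof.** For case 1, take $\gamma=\beta$ and use (18).

For case 2, choose $\gamma\in\mathcal G$ tending to $(1+a)/2$ as $\beta\to1$. Then $U(\gamma)\to0$ and $\zeta(\gamma)\to1$.

For case 3, take $\gamma\in\mathcal G\cap[2a,2a/\beta)$, so that $\gamma<1/4$. Then

$$U(\gamma)\le\frac{\gamma^2+a^2/4}{(1-\gamma)^2}<2\gamma^2<\frac\gamma2\le\zeta(\gamma).$$

With $\bar z=2\gamma^2$, the inequality $b(\alpha_k)\le\bar z$ forces $\alpha_k\le2\gamma$. ■

By (11), case 3 gives arbitrarily slow linear convergence for every backtracking factor.

### 5.2 The proportion of stalled runs

To show that $a_\beta$ is the exact threshold, we need an elementary fact about expanding maps.

**Lemma 8** *Let $l<t<u$. Let $h_0,h_1$ be affine maps with slopes greater than 1, such that $h_0(l)=l$ and $h_1(u)=u$. Let $K\subseteq[l,u]$ be compact, with*

$$h_0(K\cap[l,t))\subseteq K,\qquad h_1(K\cap(t,u])\subseteq K .$$

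*If $h_0(t)>u$ or $h_1(t)<l$, then $K$ has measure zero.*

**Proof.** By symmetry, suppose that $h_0(t)>u$. Write $\rho[x,y]$ for the proportion of $[x,y]$ occupied by $K$. This proportion does not decrease when $h_0$ is applied to an interval left of $t$, or $h_1$ to an interval right of $t$. Put

$$\rho^*=\sup_{x<u}\rho[x,u],\qquad\kappa=\frac{u-t}{h_0(t)-t}<1 .$$

For $t\le x<h_0(t)$ we have $\rho[x,h_0(t)]\le\kappa\rho^*$, because $K$ has no point beyond $u$.

For $l<x<t$, the points $h_0^{-i}(t)$ cut $[x,t]$ into finitely many pieces. Iterating $h_0$ carries each piece onto an interval of the preceding form. Hence $\rho[x,t]\le\kappa\rho^*$. As $K\subseteq[l,u]$, this holds for all $x<t$.

Next, $\rho[t,u]\le\rho[h_1(t),u]$. The right side is an average, with positive weights, of $\rho[h_1(t),t]$ and $\rho[t,u]$. So $\rho[t,u]\le\kappa\rho^*$, and therefore $\rho[x,u]\le\kappa\rho^*$ for all $x\le t$. Iterating $h_1$ extends this bound to $t<x<u$. Thus $\rho^*\le\kappa\rho^*$, and $\rho^*=0$. ■

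We call the problem *resonant* if, for some $a_0\in\{a_\beta,\beta^2,\beta^3,\dots\}$, we have $s=a_0(q+s)$ on $C$ and $q$ is not identically zero on $C$. A nonzero quadratic form vanishes only on a $\mu$-null subset of $\mathcal E$. So, for a nonresonant problem, the directions with $q(v)>0$ and $a(v)$ in this list form a null set.

**Theorem 9** *Suppose that $r=1$, that $\beta<(\sqrt5-1)/2$, and that the problem is not resonant. Let*

$$\mathcal D=\{v\in\mathcal E:\ q(v)>0,\ 0<a(v)<a_\beta\}.$$

*Then*

$$\lim_{\sigma\to\infty}p_-(\sigma)=\lim_{\sigma\to\infty}p_+(\sigma)=\int_{\mathcal D}\left[1-\Big(1+\frac{\beta}{1-\beta}\,q(v)-s(v)\Big)^{-(n-1)/2}\right]d\mu(v).\tag{19}$$

*This limit is positive if and only if $\mathcal D\ne\emptyset$.*

**Proof.** Since $g\,\zeta(\beta)=\frac\beta{1-\beta}q(v)-s(v)$, the integrand is

$$j(v)=1-(1+g\,\zeta(\beta))^{-(n-1)/2}.$$

It is positive on $\mathcal D$, which is open in $\mathcal E$. So the last assertion follows from (19). Put $j=0$ outside $\mathcal D$.

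*Lower bound.* Let $\mathcal T_\sigma$ be the set of pairs $(v,R)$ for which there is $\delta>0$ such that all runs with $\|x_0\|<\delta$ and $(v(x_0),R(x_0))$ within $\delta$ of $(v,R)$ are stalled. This set is open, and one $\delta$ serves for any compact subset of it. By Lemma 1,

$$p_-(\sigma)\ge(\mu\otimes\nu_\sigma)(\mathcal T_\sigma).$$

Take $v\in\mathcal D$ with $a(v)\notin\mathcal G$, and take $\bar z\in(U(\beta),\zeta(\beta))$, which is possible by (18). By Theorem 6, $\mathcal T_\sigma$ contains $\{v\}\times(-g\bar z,0)$ for all large $\sigma$. Use (4), let $\sigma\to\infty$, and then let $\bar z\uparrow\zeta(\beta)$. Fatou's lemma gives $\liminf p_-(\sigma)\ge\int j\,d\mu$.

*Upper bound.* By Proposition 4 and the reverse Fatou inequality, it suffices to prove that

$$\limsup_{\sigma\to\infty}\nu_\sigma(\mathcal K_\sigma(v))\le j(v)$$

for almost every $v$. We distinguish five cases. In cases 2 to 5 we assume $q(v)>0$ and use the variable $z$.

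**1)** $q(v)\le0$. If $R<0$, then $F_\alpha(R)\le R/(1-\alpha)$, so the sequence tends to $-\infty$. Hence $\mathcal K_\sigma(v)\subseteq[0,\infty)$, which has measure $1/\sigma$.

**2)** $0<a<a_\beta$. By (13), model orbits satisfy $z\le\zeta(\beta)$. The bound follows from (4).

**3)** $a\ge\beta$. By Lemma 5, all steps of a model orbit equal $\beta$. By (13), $\mathcal K_\sigma(v)$ has at most one point.

**4)** $a_\beta<a<\beta$. Since $a>\beta^2$, Lemma 5 leaves only the steps $\beta$ and $\beta^2$. So model orbits lie in $[l,u]=[\zeta(\beta^2),\zeta(\beta)]$, where $l<0<b(\beta)<u$.

Regard $\Psi(\beta)$ as a function of $z$. It is negative for $z\ge b(\beta)$. On $[0,b(\beta)]$ it equals

$$(\sigma-1)\,g\,(1-\beta)(b(\beta)-z)-(1-w\beta)\,g\,z-\tau_\beta .$$

For large $\sigma$, this decreasing function has a zero $t\in(0,b(\beta))$, and $t\to b(\beta)$ as $\sigma\to\infty$.

On $(-\infty,0]$, the equality in (17) shows that $\Psi(\beta)$ is strictly increasing in $z$. Suppose that an orbit used the step $\beta$ at some $z\le0$. It would move to the left, where $\Psi(\beta)<0$, and would then use that step forever. It would be unbounded, which is impossible.

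So model orbits apply $h_0=G_{\beta^2}$ left of $t$ and $h_1=G_\beta$ right of $t$. By (18), $h_0(t)\to U(\beta)>u$. Lemma 8 shows that $\mathcal K_\sigma(v)$ is null for all large $\sigma$.

**5)** $a=0$. Let $\alpha$ be the smallest step of a model orbit. By (13), the orbit stays in $z\ge\zeta(\alpha)>\alpha$.

Suppose that $\alpha\le\beta^3$. When this step is taken, Lemma 5 gives

$$z<b(\alpha/\beta)\le\frac{\beta\alpha}{1-\beta^2}<\alpha,$$

a contradiction. So the steps are again $\beta$ and $\beta^2$, and orbits lie in $[l,u]=[\zeta(\beta^2),\zeta(\beta)]$, now with $l>0$.

Put $t=b(\beta)\in(l,u)$. Right of $t$, the step is $\beta$ by Lemma 5. Left of $t$, the step $\beta$ would give $G_\beta(z)<0<l$, so the step is $\beta^2$. Since $G_\beta(t)=0<l$, Lemma 8 shows that $\mathcal K_\sigma(v)$ is null.

The only directions left have $a=a_\beta$, and they form a null set. ■

If $s=0$ on $C$, as for a scalar constraint, then $\mathcal D$ is empty. Stalled runs therefore keep a positive proportion of the level sets, as $\sigma\to\infty$, only when both curvatures are present.

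### 5.3 A linear function on a ball

For $n\ge2$ and $a\in[0,1)$, consider the convex problem

$$\text{minimize }x_n\quad\text{subject to}\quad\begin{pmatrix}(1-a)\|x\|^2-x_n&\sqrt a\,x^T\\ \sqrt a\,x&-I_n\end{pmatrix}\preceq0 .$$

For every $a$, the feasible set is the same ball $\{\|x\|^2\le x_n\}$, and the solution is $0$. Assumptions (H1)–(H3) hold, with

$$r=1,\qquad Y=1,\qquad H=2(1-a)I,\qquad q(d)=(1-a)\|d\|^2,\qquad s(d)=a\|d\|^2 .$$

Use exact Hessians, with $Z_0=Z_*$. By Remark 1, each run near $0$ is either stalled or superlinearly convergent. For $\beta=1/2$, the limiting proportion (19) of stalled runs is

$$\begin{cases}1-(2-2a)^{-(n-1)/2}&\text{if }0<a<2/5\text{ and }a\notin\{1/4,1/8,\dots\},\\[2pt]0&\text{if }a=0\text{ or }2/5<a<1 .\end{cases}$$

In the first case it tends to 1 as $n\to\infty$. For $a=1/10$ and $n=21$ it already exceeds $0.997$.

Now let $\beta$ be arbitrary, let $0<a\le\beta/8$ with $a\notin\mathcal G$, and let $\sigma$ be large. By Corollary 7 and the compactness of $\mathcal E$, every point $x_0\ne0$ of the sphere sufficiently near $0$ starts a stalled run, and

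$$\liminf_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}\ge1-\frac{4a}{\beta}.$$

**Remark 2** These results concern backtracking with a fixed factor, as specified in [4], without corrections or nonmonotone steps. We have not determined the proportion in the resonant cases, or the exact threshold when $\beta\ge(\sqrt5-1)/2$. The upper bounds count runs that never accept a unit step. They imply superlinear convergence of the other runs under the additional hypotheses of Remark 1.
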